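# Approximation Schemes for Appointment Sequencing with Few Job Types or Structured Independent Durations

Claude

*Autonomous unpublished manuscript*

We study the problem of choosing both the order and the appointment dates of jobs on a single processor so as to minimize expected underage and overage costs. Durations are independent bounded integer random variables, and each job has its own positive cost rates. For any fixed number of job types, we give a $(1+\varepsilon)$-approximation whose running time, for fixed $\varepsilon$, is polynomial in the input length and the ratio of the largest to the smallest underage rate. The distributions are arbitrary and the rates need not be monotone. Without a bound on the number of types, we give a quasi-polynomial time approximation scheme when all rate ratios are polynomially bounded and the durations are dilation ordered, are log-concave, have boundedly many values each, or arise from boundedly many distributions through individual no-show probabilities. The first scheme extends to parallel processors with a due date, provided the end-of-day rates are within a constant factor of one another and at most a constant times every underage rate.

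*Key words:* appointment scheduling; sequencing; approximation scheme; convex order

## 1. Introduction and motivation

A hospital that plans a day of surgery must decide in which order the procedures take place and when each patient should be ready. A procedure that ends early leaves the room idle, and one that ends late delays the patients after it. Begen and Queyranne [3] showed how to compute optimal appointment dates for a *given* order, under a monotonicity condition on the cost rates. They left open the joint choice of order and dates, and asked for algorithms with performance guarantees and for tractable special cases.

Two difficulties arise. First, the effect of the earlier jobs on the next one is described by a whole probability distribution, which depends on their order. This is so even with only two kinds of procedure. Nor can the distant past be ignored, since a rare long overrun may delay all remaining jobs. Second, when the rates belong to the jobs, most orders may violate the monotonicity condition, and the cost need not be convex in the dates.

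We obtain approximation schemes in the cost model of [3], with job-dependent rates and no monotonicity condition. Durations are independent throughout.

- **Few types (Theorem 7.1).** Suppose there are $n$ jobs of $K$ types, and the underage rates are within a factor $R$ of one another. An order and integer dates of cost at most $1+\varepsilon$ times the optimum can be found in time
$$(2nR/\varepsilon)^{O(K\varepsilon^{-1}\log(2/\varepsilon))}$$
times a polynomial in the input length. There is no tail or moment assumption, and the overage rates may be any positive numbers.
- **Many types (Theorem 8.1).** If all rate ratios are polynomially bounded, the same guarantee is attained in quasi-polynomial time for several classes in which every job may be different. These include all dilation ordered durations and all log-concave durations.
- **Several rooms (Theorem 9.1).** For a fixed number of types, the polynomial scheme can also assign the jobs to processors with a due date. Here the exponent depends in addition on a ratio involving the end-of-day rates.

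De Kemp et al. [5] ask whether a constant-factor approximation exists for all dilation ordered durations with common cost rates. For bounded integer durations and a polynomially bounded cost ratio, the second result gives the factor $1+\varepsilon$, but in quasi-polynomial rather than polynomial time. We do not obtain a scheme for arbitrary distributions with arbitrarily many types.

The main idea is to measure the age of an earlier job by the *expected idle time* scheduled since that job. We show that the expected tardiness of the current job is controlled by how many jobs of each type have each age. Moreover, both the numbers and the ages need only be known up to a factor close to one. The errors can be repaired by slightly increasing every expected idle time, so the repair is cheap whatever the underage rates are. This leads to descriptions of the past with $O(\log(nR))$ bits for fixed $K$ and $\varepsilon$, and then to a dynamic program.

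Section 2 reviews earlier work and §3 defines the model. Section 4 replaces appointment dates by expected idle times. Section 5 proves the stability property just described, §6 constructs the short descriptions, and §7 gives the algorithm. Section 8 treats many types and no-shows, §9 treats due dates and parallel processors, and §10 concludes.

## 2. Related literature

The survey of Ahmadi-Javid et al. [1] identifies near-optimal sequencing as a main challenge of the area. Weiss [18] and Gupta [8] solve cases with two jobs. Wang [17] conjectures that smallest variance first is optimal for exponential durations, and Denton et al. [6] find that this rule performs well on surgical data. Kong et al. [10] show that it can be suboptimal, and Jafarnia-Jahromi and Jain [9] show that no index rule is optimal in general. Variants with prescribed slots or listed scenarios are NP-hard [10, 12].

The closest work is that of de Kemp et al. [5]. With common cost rates and slots equal to mean durations, they prove that smallest variance first is a $4$-approximation under dilation ordering. For the joint problem they obtain bounds for location-scale and lognormal families, with constants depending on the distributions or the cost ratio. We know of no published approximation scheme for the joint stochastic problem.

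More is known for worst-case objectives. Mak et al. [11] give conditions under which ordering by variance is optimal when only marginal moments are specified. For interval uncertainty and a common underage rate, Mittal et al. [13] obtain an approximation scheme. Schulz and Udwani [16] show that ordering in that model is strongly NP-hard with job-dependent underage rates. These results do not bound the expected cost relative to the optimum for given independent distributions.

Several of our tools have precedents. Convex-order comparison of queues is classical (Müller and Stoyan [14]). Feng and Shanthikumar [7] use the mean of a truncated random variable as a decision variable in inventory models. Summarizing a sequence by blocks that grow with their age is the idea of the exponential histograms of Datar et al. [4]. Dynamic programming over a dyadic decomposition with small interfaces is familiar from Arora [2]. Our final rounding step is the threshold rounding of discrete convex analysis (Murota [15]), and is a constructive form of the integrality theorem of [3].

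## 3. Assumptions and notation

There are $n$ jobs. Job $j$ has an underage rate $u_j>0$, an overage rate $o_j>0$, and a random duration $p_j\in\{0,\dots,\bar p\}$. The durations are independent. As in [3], the input lists all $\bar p+1$ probabilities of each duration. All data are rational. Write
$$X_j=p_j-\mathrm Ep_j,\qquad R=u_{\max}/u_{\min}.$$
Two jobs have the same *type* if their distributions and rates agree. We also use type indices on $X$, $u$ and $o$.

A solution consists of a permutation $\pi$ and an appointment vector $\mathbf A=(A_1,\dots,A_{n+1})$ with $A_1=0$. The start and completion dates are
$$S_1=0,\qquad C_k=S_k+p_{\pi(k)},\qquad S_{k+1}=\max\{A_{k+1},C_k\}.$$
The job in position $k$ has earliness $E_k=(A_{k+1}-C_k)^+$ and tardiness $T_k=(C_k-A_{k+1})^+$. Equivalently,
$$E_k=S_{k+1}-S_k-p_{\pi(k)},\qquad T_k=S_{k+1}-A_{k+1}.\tag{1}$$
We minimize
$$F(\pi,\mathbf A)=\sum_{k=1}^n\big(u_{\pi(k)}\mathrm EE_k+o_{\pi(k)}\mathrm ET_k\big).$$
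This function is continuous and coercive in $\mathbf A$, so its minimum $\mathrm{OPT}$ is attained.

Throughout, $0<\varepsilon\le1$, $q\ge2$ is an integer to be chosen, and
$$\theta=1+1/q.$$

## 4. Basic properties

We first estimate the optimum by solving a newsvendor problem for each job. Let
$$\Omega=\sum_j\min_a\big(u_j\mathrm E(a-p_j)^++o_j\mathrm E(p_j-a)^+\big).$$

**Lemma 4.1 (Newsvendor Bounds).** *We have $\Omega\le\mathrm{OPT}\le n\Omega$.*

*Proof.* For the lower bound, condition on $S_k$, which is independent of $p_{\pi(k)}$. For the upper bound, number the jobs by nonincreasing overage rate. Put $A_{k+1}=A_k+a_k$, where $a_k$ is the newsvendor minimizer of job $k$. Then $E_k\le(a_k-p_k)^+$ and $T_k\le\sum_{j\le k}(p_j-a_j)^+$. Now use $\sum_{k\ge j}o_k\le no_j$. □

If $\Omega=0$, this proof supplies an optimal solution. We therefore assume $\Omega>0$ until §9.

The *transform* of a finitely supported random variable $V$ with mean zero is the function $Z(x)=\mathrm E(x-V)^+$. It is convex, nondecreasing and $1$-Lipschitz. Define
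$$w(Z)=\min\{v:Z(-v)=0\}=-\min V,$$
where $\min V$ is the smallest point of the support. If $Z\le Z'$ pointwise, then $w(Z)\le w(Z')$. The transform of the constant zero is $Z_0(x)=x^+$.

For a finitely supported $X$ with mean zero and a number $e\ge0$, define a processing operator and an idling operator by
$$(P_XZ)(x)=\mathrm EZ(x-X),\qquad (I_eZ)(x)=\big(Z(x+e)-e\big)^+.$$

**Lemma 4.2 (Operators).** *Let $Z$ be the transform of $V$.*

(i) *$P_XZ$ is the transform of the independent sum $V+X$. If $Z(a)=e$, then $I_eZ$ is the transform of $\max\{V,a\}-e$.*

(ii) *Both operators preserve the pointwise order. Processing operators commute, $I_eI_f=I_{e+f}$, and $I_eZ_0=Z_0$.*

(iii) *$Z\le P_XZ$ and $I_eP_XZ\le P_XI_eZ$.*

*Proof.* The first claim of (i) follows by conditioning. The second follows from
$$\mathrm E(x-\max\{V,a\})^+=(Z(x)-Z(a))^+,$$
which is checked separately for $x\ge a$ and $x<a$. Part (ii) follows from the definitions. Part (iii) is Jensen's inequality, applied first to $Z$ and then to the positive part. □

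A *history* $H$ is a finite multiset of pairs $(X,y)$. Here $X$ is a centered duration and $y\ge0$ is its *age*. List the pairs as $(X^1,y_1),\dots,(X^r,y_r)$ with $y_1\ge\dots\ge y_r$, and put
$$Z[H]=I_{y_r}P_{X^r}I_{y_{r-1}-y_r}\cdots P_{X^2}I_{y_1-y_2}P_{X^1}Z_0,\qquad w(H)=w(Z[H]).$$
By Lemma 4.2(ii), ties may be broken arbitrarily, and pairs with $X=0$ have no effect. We write $cH$ for the history obtained by multiplying all *ages* by $c$. The durations are not scaled.

For an order $\pi$ and a vector $\mathbf e\ge0$, define
$$H_k=\{(X_{\pi(j)},\,e_j+\dots+e_k):j\le k\},\qquad
\Phi(\pi,\mathbf e)=\sum_{k=1}^n\big(u_{\pi(k)}e_k+o_{\pi(k)}w(H_k)\big).$$

**Lemma 4.3 (Change of Variables).** *If $e_k=\mathrm EE_k$ under $(\pi,\mathbf A)$, then $Z[H_k]$ is the transform of $S_{k+1}-\mathrm ES_{k+1}$, and $\Phi(\pi,\mathbf e)\le F(\pi,\mathbf A)$. Every $\mathbf e\ge0$ arises from an appointment vector for which equality holds. In particular, $\min\Phi=\mathrm{OPT}$.*

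*Proof.* The claim about transforms follows by induction from Lemma 4.2(i). Hence
$$w(H_k)=\mathrm ES_{k+1}-\min S_{k+1}\le\mathrm ES_{k+1}-A_{k+1}=\mathrm ET_k,$$
with equality if $A_{k+1}\ge\min C_k$. Given $\mathbf e$, choose the dates successively, taking the unique $A_{k+1}\ge\min C_k$ with $\mathrm E(A_{k+1}-C_k)^+=e_k$. □

**Lemma 4.4 (Computation and Integrality).** *For rational $\mathbf e\ge0$, one can compute in polynomial time an integer appointment vector of cost at most $\Phi(\pi,\mathbf e)$. For a history with rational ages, $Z[H]$ and $w(H)$ can be computed in polynomial time.*

*Proof.* Follow the construction in Lemma 4.3. The support of $C_k$ lies in $\bigcup_{j\le k}(A_j+\{0,\dots,n\bar p\})$. Each step is thus a convolution and the solution of a piecewise linear equation, both of polynomial size.

The numbers also have polynomial length. To see this, group the outcomes with $C_k\le A_{k+1}$ by the first index attaining the maximum in
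$$C_k=\max_{j\le k}\,(A_j+p_{\pi(j)}+\dots+p_{\pi(k)}).$$
The equations for the dates become a triangular linear system with positive diagonal. Its coefficients have polynomial length, since all outcome probabilities have a common denominator of polynomial length. Every history is of the form $H_k$ for some list of jobs, so the same computation gives $Z[H]$ and $w(H)$.

Now take $\tau$ uniform on $[0,1)$ and replace each $A_k$ by $\lfloor A_k+\tau\rfloor$. Since durations are integer, $S_k$ becomes $\lfloor S_k+\tau\rfloor$. By (1) and $\mathrm E_\tau\lfloor x+\tau\rfloor=x$, the average cost is unchanged. At most $n+1$ distinct vectors occur. Evaluate them by convolution and take the best. □

## 5. Stability of expected tardiness

We now show that a history need only be known approximately.

**Lemma 5.1 (Aging).** *Deleting a pair from $H$, or increasing its age, does not increase $Z[H]$ at any point.*

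*Proof.* Deletion replaces $P_X$ by the identity, so Lemma 4.2 applies.

For aging, list the pair first among those of equal age. Increasing its age by $e$, without passing the next larger age, replaces a factor $P_XI_e$ by $I_eP_X$. This also holds for the oldest pair, because $I_eZ_0=Z_0$. Apply Lemma 4.2(ii) and (iii), and repeat as necessary. □

Let $\nu_t(H,y)$ be the number of pairs of type $t$ in $H$ with age at most $y$.

**Theorem 5.1 (Stability).** *Suppose that*
$$\nu_t(H',y)\le\theta\,\nu_t(H,\theta y)\qquad\text{for all types }t\text{ and all }y\ge0.\tag{2}$$
*Then $Z[\theta^2H'](\theta x)\le\theta Z[H](x)$ for all $x$. In particular, $w(\theta^2H')\le\theta\,w(H)$.*

*Proof.* Within each type, rank the pairs of $H'$ from youngest to oldest. For $i=0,\dots,q$, obtain $H^i$ from $\theta H'$ by replacing $X$ by zero in every pair whose rank is congruent to $i$ modulo $q+1$.

Consider a surviving pair of type $t$ and rank $r$, with age $y$ in $H'$. Its rank among the survivors of its type is at most
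$$r-\lfloor r/(q+1)\rfloor=\lceil r/\theta\rceil.$$
By (2), $H$ contains at least $\lceil r/\theta\rceil$ pairs of type $t$ with age at most $\theta y$. Matching by rank therefore assigns to each survivor a distinct pair of $H$ of the same type and of no greater age. Lemma 5.1 gives
$$Z[H^i]\le Z[H].\tag{3}$$

Next, build the transforms of $\theta^2H'$ and $H^0,\dots,H^q$ in parallel, one operator at a time. We claim that the intermediate transforms $Z$ and $Z^0,\dots,Z^q$ always satisfy
$$Z\Big(\frac1q\sum_{i=0}^qx_i\Big)\le\frac1q\sum_{i=0}^qZ^i(x_i)\qquad\text{for all }x_0,\dots,x_q.\tag{4}$$
Initially this is subadditivity of the positive part.

At a processing step, $Z$ receives $X$ and $Z^i$ receives $Y_i$, where one of the $Y_i$ is zero and the other $q$ equal $X$. Thus $X=\frac1q\sum_iY_i$. Apply (4) at the points $x_i-Y_i$ and take expectations.

At an idling step, each $Z^i$ receives the same amount $e$, and $Z$ receives $\theta e=\frac1q\sum_ie$. Apply (4) at the points $x_i+e$, subtract $\theta e$, and take positive parts. This proves the claim.

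Finally, put $x_i=x$ in (4) and use (3). Taking $x=-w(H)$ gives the last assertion. □

## 6. Short descriptions of the past

Suppose there are $K$ types. Put
$$\Delta=\frac{\Omega}{qnu_{\max}},$$
and let $M=2^L$ be the least power of two exceeding $3qn^2R$. We divide the axis of cumulative expected idle time into *slots* $0,\dots,M-1$, each representing an amount $\Delta$. Slot $b$ lies between *boundaries* $b$ and $b+1$.

A *plan* is an order $\pi$ together with integers $0=b_0<b_1<\dots<b_n<M$. Job $\pi(k)$ is *placed* at slot $b_{k-1}$ and *owns* slots $b_{k-1},\dots,b_k-1$. The cost of the plan is $\Phi(\pi,\mathbf e)$ with $e_k=(b_k-b_{k-1})\Delta$.

The history $H(b)$ at boundary $b$ contains each job placed at a slot $i<b$, with age $(b-i)\Delta$. Thus $H_k=H(b_k)$.

**Lemma 6.1.** *Some plan costs at most $\theta\,\mathrm{OPT}$.*

*Proof.* Take a minimizer $(\pi,\mathbf e^*)$ of $\Phi$ and give job $\pi(k)$ exactly $\lfloor e_k^*/\Delta\rfloor+1$ slots. By Lemma 5.1, no overage term increases. The underage terms increase by at most $nu_{\max}\Delta\le\mathrm{OPT}/q$. The number of slots used is at most $\mathrm{OPT}/(u_{\min}\Delta)+n\le3qn^2R$. □

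This proof uses only $\Omega\le\mathrm{OPT}\le2n\Omega$.

A *cell* is a dyadic interval of slots $J=[l,r)\subseteq[0,M)$. If $r\le b$, its *gap* at boundary $b$ is $g=b-r$. Such a cell is called

- *active* at $b$ if $g<(2q+1)|J|$;
- *distant* at $b$ if $|J|=1$ or $g\ge q|J|$.

The maximal distant cells partition $[0,b)$. We denote this partition by $\mathcal W(b)$. Each of its cells is active, since otherwise its parent would be distant too. A job placed in a cell of $\mathcal W(b)$ has age between $(g+1)\Delta$ and $\theta(g+1)\Delta$.

The active cells of size $2^s$ are
$$J_{s,a}=\big[\,2^s(\lfloor b/2^s\rfloor-a-1),\ 2^s(\lfloor b/2^s\rfloor-a)\,\big),\qquad 0\le a\le2q,$$
whenever the left endpoint is nonnegative. For fixed $a$, these exist for an initial range of $s$.

We record an upper bound on the number of jobs of each type in each active cell. Rounding these numbers independently would leave superpolynomially many possibilities, so we also limit how much the bounds fluctuate across sizes. Let
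$$\delta=1/(50q^3).$$

**Definition 6.1.** A *labeling* at boundary $b$ assigns to each active cell $J$ and type $t$ an integer power $\lambda(J,t)$ of $1+\delta$ in $[1/2,4n]$, such that for every $a$ and $t$,
$$\prod_s\max\Big\{1,\frac{\lambda(J_{s,a},t)}{\lambda(J_{s+1,a},t)}\Big\}\le(16/\delta)^L.\tag{5}$$
The product is over those $s$ for which both cells exist. The *estimated history* $\hat H(b,\lambda)$ contains, for each $J\in\mathcal W(b)$ and each $t$, exactly $\min\{n,\lfloor\lambda(J,t)\rfloor\}$ pairs of type $t$ and age $(g+1)\Delta$.

**Lemma 6.2.** *There are $M^{O(Kq\log q)}$ labelings at each boundary, and they can be listed within a bound of the same form.*

*Proof.* Fix $a$ and $t$, and write $\lambda(J_{s,a},t)=(1+\delta)^{z_s}$. Since $n\le M$, we have $|z_s|=O(L/\delta)$. By (5), the decreases of $(z_s)$ sum to $O(L\delta^{-1}\log\delta^{-1})$. Hence
$$|z_0|+\sum_s|z_{s+1}-z_s|\le B$$
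for an integer $B=O(L\delta^{-1}\log\delta^{-1})$. Listing $z_0$ and the differences gives at most
$$2^{L+1}\binom{B+L+1}{L+1}=(1/\delta)^{O(L)}=M^{O(\log q)}$$
candidates. There are $(2q+1)K$ pairs $(a,t)$. □

**Proposition 6.1 (Short Descriptions).** *Every plan has labelings $\lambda_0,\dots,\lambda_M$ with the following properties.*

(i) *$\lambda_b(J,t)$ is at least the number $c_t(J)$ of type $t$ jobs placed in $J$.*

(ii) *$\lambda_b(J,t)$ is nondecreasing in $b$ while $J$ is active.*

(iii) *Condition (2) holds with $H'=\hat H(b,\lambda_b)$ and $H=H(b)$.*

*Proof.* Fix a type $t$. For a cell $J=[l,r)$ active at $b$, let $m_b(J)$ be the sum of $b-i$ over the slots $i\in[l,b)$ at which a job of type $t$ is placed. Put
$$\varphi_b(J)=c_t(J)+\delta\,m_b(J)/|J|.$$
Let $\lambda_b(J,t)$ be the least power of $1+\delta$ that is at least $\max\{\varphi_b(J),1/2\}$.

Properties (i) and (ii) are immediate. Since $b-l<(2q+2)|J|$, we have $\varphi_b(J)\le2n$, so the labels are in the required range. Also
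$$\lfloor\lambda_b(J,t)\rfloor\le(1+\delta)\varphi_b(J),\tag{6}$$
because the left side is zero when $\varphi_b(J)\le1/2$.

*Property (iii).* Fix $y$. The cells of $\mathcal W(b)$ with $(g+1)\Delta\le y$ cover an interval ending at $b$. Let $c$ be the number of type $t$ jobs placed in this interval. They all have age at most $\theta y$, so $c\le\nu_t(H(b),\theta y)$.

Only these $c$ jobs contribute to the sum of $m_b(J)/|J|$ over the chosen cells. A job at slot $i$ contributes terms $(b-i)/|J|$, each less than $2q+2$. The sizes are powers of two, with at most $2q+1$ cells of each size. Its total contribution is therefore at most $2(2q+2)(2q+1)\le24q^2$. By (6),
$$\nu_t(\hat H(b,\lambda_b),y)\le(1+\delta)(1+24q^2\delta)\,c\le\theta c.$$

*Condition (5).* Fix $b$ and $a$. Write $\varphi_s$, $m_s$ and $g_s$ for the quantities belonging to $J_{s,a}$. The left endpoints decrease with $s$, so $m_{s+1}\ge m_s$. Moreover, $c_t(J_{s,a})\le m_s/(g_s+1)$ and $\varphi_{s+1}\ge\delta m_s/2^{s+1}$. Thus
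$$\varphi_s\le\Big(2+\frac2\delta\cdot\frac{2^s}{g_s+1}\Big)\varphi_{s+1}.\tag{7}$$
If $a\ge1$, then $g_s\ge2^s$, and the factor in (7) is at most $4/\delta$.

If $a=0$, then $g_s=b\bmod2^s$, and there are two cases. If $g_{s+1}=g_s$, then $J_{s,0}\subset J_{s+1,0}$, and $\varphi_s\le2\varphi_{s+1}$ directly from the definition. Otherwise $g_{s+1}=g_s+2^s$, and we use (7). In both cases,
$$\varphi_s\le\frac4\delta\cdot\frac{g_{s+1}+1}{g_s+1}\,\varphi_{s+1}.$$
The fractions involving the gaps are at least one, and their product telescopes to at most $2^L$.

Taking maxima with $1/2$ preserves these inequalities. Rounding costs at most a factor two in each. There are at most $L$ of them, so (5) follows. □

## 7. Algorithms

A *state* at boundary $b$ is a pair $(h,\lambda)$. Here $\lambda$ is a labeling, and $h\in\{0,\dots,K\}$ is the type that owns slot $b-1$. The value $h=0$ means that there is no owner, and we put $u_0=o_0=0$.

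A *move* in slot $b$ leads from a state $(h,\lambda)$ at $b$ to a state $(h',\lambda')$ at $b+1$. We require $\lambda'\ge\lambda$ on every cell active at both boundaries. There are three kinds of move.

| Move | Condition | New owner $h'$ |
|---|---|---|
| Place a job of type $t$ | $b=0$ or $h\ne0$ | $t$ |
| Continue | none | $h$ |
| Finish | $h\ne0$ | $0$ |

Every move is charged $u_{h'}\theta^2\Delta$. A move that places a job or finishes is charged in addition
$$o_h\,w\big(\theta^2\hat H(b,\lambda)\big).$$

A *certificate* consists of states at all boundaries and moves between them, subject to three conditions:

1. The owner is $0$ at boundaries $0$ and $M$.
2. The prescribed number of jobs of each type is placed.
3. For every cell $J=[l,r)$ and type $t$, the label of $(J,t)$ at boundary $r$ is at least $c_t(J)$.

The moves of a certificate determine a plan.

**Lemma 7.1.** *If a certificate determines the plan $(\pi,\mathbf e)$, then $\Phi(\pi,\theta^2\mathbf e)$ is at most its total charge. Some certificate has total charge at most $\theta^3\,\mathrm{OPT}$.*

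*Proof.* A cell is active on an interval of boundaries beginning at its right endpoint. Its labels bound its job counts there, and they never decrease. Hence $H(b)$ is obtained from $\hat H(b,\lambda_b)$ by deletion and aging. Lemma 5.1 gives
$$w(\theta^2H(b))\le w(\theta^2\hat H(b,\lambda_b)),$$
which proves the first claim.

For the second, take the plan of Lemma 6.1 with the labelings of Proposition 6.1. These form a certificate. By Theorem 5.1,
$$w(\theta^2\hat H(b,\lambda_b))\le\theta\,w(H(b)).$$
The total charge is thus at most $\theta^2$ times the cost of the plan. □

**Lemma 7.2.** *A certificate of minimum charge can be found in time $M^{O(Kq\log q)}$ times a polynomial in the input length.*

*Proof.* Consider a cell $J$, a count vector $\mathbf c\in\{0,\dots,n\}^K$, and states $\sigma,\sigma'$ at the two endpoints of $J$. Let $Q(J,\mathbf c,\sigma,\sigma')$ be the least charge of moves in $J$ that join these states, place the counts $\mathbf c$, and satisfy condition 3 for all cells contained in $J$.

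Set this value to infinity if, for some $t$, the label of $(J,t)$ in $\sigma'$ is less than $c_t$. Otherwise, if $J$ is a single slot, inspect the possible moves and compute their charges by Lemma 4.4. If $J$ has halves $J_1,J_2$, then
$$Q(J,\mathbf c,\sigma,\sigma')=\min_{\sigma'',\ \mathbf c_1+\mathbf c_2=\mathbf c}\big\{Q(J_1,\mathbf c_1,\sigma,\sigma'')+Q(J_2,\mathbf c_2,\sigma'',\sigma')\big\}.$$
This recurrence is exact because each move, and each proper subcell of $J$, lies in one half. At the root, impose conditions 1 and 2.

There are $2M-1$ cells and $(n+1)^K$ count vectors. Lemma 6.2 gives the time bound. □

**Theorem 7.1 (Polynomial Time Approximation Scheme).** *Suppose the durations are independent, the rates are positive, and there are $K$ job types. An order and an integer appointment vector of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time*
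$$(2nR/\varepsilon)^{O(K\varepsilon^{-1}\log(2/\varepsilon))}$$
*times a polynomial in the input length. This is polynomial for fixed $K$ and $\varepsilon$ if $R$ is polynomially bounded.*

*Proof.* Take $q=\lceil7/\varepsilon\rceil$, so that $\theta^3\le1+\varepsilon$. Apply Lemmas 7.2, 7.1 and 4.4. □

## 8. Many job types and no-shows

Jobs can be treated as one type if their rates are similar and their newsvendor costs are similar at every critical ratio. For $0\le\alpha\le1$, define
$$\Lambda_j(\alpha)=\min_a\big\{\alpha\,\mathrm E(a-p_j)^++(1-\alpha)\,\mathrm E(p_j-a)^+\big\}.$$
Let $c_{\min}$ and $c_{\max}$ be the smallest and largest of all the rates. Put
$$\rho=\frac{c_{\max}}{c_{\min}},\qquad d=\max_j\min_a\mathrm E|p_j-a|,\qquad\eta=\frac d{2qn^2\rho}.$$
Lemma 4.1 gives $\mathrm{OPT}\ge c_{\min}d$.

**Definition 8.1.** Jobs $i$ and $j$ are *close* if their underage rates are within a factor $\theta$, their overage rates are within a factor $\theta$, and
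$$\Lambda_i\le\theta\Lambda_j+\eta,\qquad\Lambda_j\le\theta\Lambda_i+\eta\qquad\text{on }[0,1].$$

**Lemma 8.1 (Replacement).** *Consider two lists of $n$ jobs, each job being a copy of a job of the instance. Suppose corresponding jobs are close, and let $\Phi,\Phi'$ be the two objectives. Then for all $\pi$ and $\mathbf e\ge0$,*
$$\Phi'(\pi,\theta\mathbf e+\eta\mathbf 1)\le\theta^2\Phi(\pi,\mathbf e)+\mathrm{OPT}/q.$$

*Proof.* We have $\Lambda_j(\alpha)=\min_x\{\mathrm E(x-X_j)^+-(1-\alpha)x\}$. By convex conjugacy,
$$\mathrm E(x-X_j)^+=\max_{0\le\alpha\le1}\{\Lambda_j(\alpha)+(1-\alpha)x\}.$$
The centered durations $X,X'$ of close jobs therefore satisfy $\mathrm E(x-X')^+\le\mathrm E(x-\theta X)^++\eta$ for all $x$. Averaging over shifts of $x$ gives $P_{X'}Z\le P_{\theta X}Z+\eta$ for every transform $Z$.

Let $Z_k,Z_k'$ be the transforms after $k$ jobs in the two solutions. We claim that $Z_k'(\theta x-k\eta)\le\theta Z_k(x)$. This holds for $k=0$. If $X,X'$ are the centered durations in position $k$, then
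$$\begin{aligned}
Z_k'(\theta x-k\eta)
&=\big(\mathrm EZ_{k-1}'(\theta x+\theta e_k-(k-1)\eta-X')-\theta e_k-\eta\big)^+\\
&\le\big(\mathrm EZ_{k-1}'(\theta(x+e_k-X)-(k-1)\eta)-\theta e_k\big)^+\\
&\le\theta Z_k(x).
\end{aligned}$$
Thus $w(Z_k')\le\theta w(Z_k)+k\eta$. After multiplying by the rates and summing, the additive terms total at most $2n^2c_{\max}\eta\le\mathrm{OPT}/q$. □

A set of jobs is *dilation ordered* if it can be listed so that $\mathrm Ef(X_j)$ is nondecreasing along the list for every convex $f$. Every location-scale family with nonnegative scales has this property. A duration is *log-concave* if its support is an integer interval on which its probabilities form a log-concave sequence. Put
$$\ell=q\log_2(2qn\rho\bar p).$$

**Proposition 8.1.** *The jobs can be partitioned into $K$ classes of pairwise close jobs in each of the following cases.*

(i) *If the jobs form $k$ dilation ordered sets, then $K=O(k\ell^4)$.*

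(ii) *If each duration takes at most $k$ values, then $K=O(\ell)^{2k+2}$.*

(iii) *If all durations are log-concave, then $K=\ell^{O(q)}$.*

(iv) *If each duration is obtained from one of $k$ distributions by replacing it with zero with a job-specific probability, then $K=O(k\ell^3)$.*

*Proof.* The rate pairs fall into $O(\ell^2)$ classes, so it remains to classify the distributions. Choose an integer median $\mu_j$ of each $p_j$. Then
$$\operatorname{Prob}\{p_j\ne\mu_j\}\le\mathrm E|p_j-\mu_j|\le d.$$

(i) Each $\Lambda_j$ is concave and satisfies $0\le\Lambda_j(\alpha)\le\min\{d,\bar p\alpha,\bar p(1-\alpha)\}$. Put $\beta=\min\{d,1/2\}$. On $[\beta,1-\beta]$ the median is a newsvendor minimizer, so $\Lambda_j$ is affine there.

Let $\vartheta=\theta^{1/3}$. Form a grid from $\beta,\beta/\vartheta,\beta/\vartheta^2,\dots$, ending at the first point not exceeding $\eta/\bar p$, and add the reflections of these points about $1/2$. At each grid point $\alpha$, record the least integer $z\ge0$ with $\Lambda_j(\alpha)\le\vartheta^z\eta/2$.

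The record has $O(\ell)$ entries, each with $O(\ell)$ possible values. Every entry is nondecreasing along a dilation ordered list. Such a list therefore has only $O(\ell^2)$ different records.

Suppose jobs $i,j$ have the same record. Then $\Lambda_i\le\vartheta\Lambda_j+\eta/2$ on the grid, and hence on $[\beta,1-\beta]$. Below the grid, $\Lambda_i\le\eta$. If $\alpha_0$ is a grid point and $\alpha_0\le\alpha\le\vartheta\alpha_0\le\beta$, concavity and nonnegativity give
$$\Lambda_i(\alpha)\le\vartheta\Lambda_i(\alpha_0),\qquad
\Lambda_j(\alpha_0)\le\frac{1-\alpha_0}{1-\alpha}\Lambda_j(\alpha)\le\vartheta\Lambda_j(\alpha).$$
So $\Lambda_i(\alpha)\le\theta\Lambda_j(\alpha)+\eta$. The right half of the interval is symmetric.

(ii) The minimum defining $\Lambda_j$ is attained at a support point. Thus $\Lambda_j$ is determined by $2k$ coefficients $\mathrm E(a-p_j)^+$ and $\mathrm E(p_j-a)^+$, with support points repeated if necessary. Comparing the integer $a$ with $\mu_j$ shows that each coefficient lies in $[0,d]\cup[1/2,\bar p]$. Cover this set by $[0,\eta]$ and $O(\ell)$ intervals whose endpoints have ratio $\theta$. Classify jobs by the intervals containing their coefficients.

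(iii) Put $Y_j=p_j-\mu_j$, $r=36q$, and $\gamma=\eta/(3\bar p)$. We describe a record for the upper tail
$$G_j(y)=\operatorname{Prob}\{Y_j\ge y\},\qquad y=1,2,\dots,$$
and keep the same kind of record for $-Y_j$. Tail sums of a log-concave sequence are log-concave, and $G_j(1)\le d$.

For each $y\le r$, record the least integer $v\ge0$ with $G_j(y)\le\gamma(1+1/r)^v$. If $G_j(1)>\gamma$, also define
$$x_j(z)=\max\{y\ge1:G_j(y)\ge G_j(1)e^{-z}\}.$$
Convexity of $\ln(G_j(1)/G_j(y))$ in $y$ implies
$$x_j(z')\le1+(z'/z)\,x_j(z)\qquad(z'\ge z>0).\tag{8}$$
Record $\lceil\log_{1+1/r}x_j(z)\rceil$ at all points $z=(1+1/r)^v/r\le\ln(d/\gamma)$, $v=0,1,\dots$.

There are $O(q\log\ell)$ such points. The recorded integers are nondecreasing, the first has $O(\ell)$ possible values, and their total increase is $O(q\log\ell)$ by (8). Including the first $r$ entries, there are $\ell^{O(q)}$ records.

Suppose jobs $i,j$ have the same records, and put $\vartheta=e^{3/r}$. We claim that
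$$G_i(y)\le\vartheta\operatorname{Prob}\{\vartheta Y_j\ge y\}+\gamma.\tag{9}$$
This is clear if $y\le r$ or $G_i(y)\le\gamma$. Otherwise put $z=\ln(G_i(1)/G_i(y))$, and let $z_0$ be the largest recorded point not exceeding $\max\{z,1/r\}$. By (8), $y-1\le(1+1/r)x_i(z_0)$. Since $y>r$,
$$y\le(1+1/r)^3x_j(z_0)\le\vartheta x_j(z_0).$$
Also $G_j(x_j(z_0))\ge G_j(1)e^{-z_0}\ge e^{-2/r}G_i(y)$. This proves (9).

Integrating the tails gives, for either sign and all $a\ge0$,
$$\mathrm E(\pm Y_i-a)^+\le\vartheta\,\mathrm E(\pm\vartheta Y_j-a)^++\eta/3.\tag{10}$$
For $\alpha\le1/2$, we can write
$$\Lambda_j(\alpha)=U_j+\alpha\mathrm EY_j^--\alpha\mathrm EY_j^+,\qquad
U_j=\min_{a\ge0}\{\alpha a+\mathrm E(Y_j-a)^+\}.$$
Since $\mathrm EY_j^+\le a/2+\mathrm E(Y_j-a)^+$, we have $U_j\ge2\alpha\mathrm EY_j^+$. Hence $\alpha\mathrm EY_j^+\le\Lambda_j(\alpha)$.

By (10), each of $U_i$, $\mathrm EY_i^-$ and $\mathrm EY_i^+$ is at most $\vartheta^2$ times its counterpart for $j$, plus $\eta/3$. The same holds with $i,j$ interchanged. Therefore
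$$\Lambda_i(\alpha)\le(2\vartheta^2-\vartheta^{-2})\Lambda_j(\alpha)+\eta
\le\vartheta^6\Lambda_j(\alpha)+\eta\le\theta\Lambda_j(\alpha)+\eta.$$
The case $\alpha\ge1/2$ is symmetric.

(iv) Jobs with the same base distribution have the same distribution conditional on being positive. They differ only in $z_j=\operatorname{Prob}\{p_j>0\}$, and $\min\{z_j,1-z_j\}\le d$. Record which of these two numbers is smaller. Record its value up to a factor $\theta$, or note that it is at most $\eta/\bar p$. This gives $O(k\ell)$ classes.

Two distributions in one class either dominate each other as measures up to a factor $\theta$, or have total variation distance at most $\eta/\bar p$. Either property gives the required inequalities for $\Lambda$. □

**Theorem 8.1 (Quasi-Polynomial Time Approximation Scheme).** *Suppose the durations are independent and satisfy one of conditions (i)–(iv) of Proposition 8.1. For fixed $k$ and $\varepsilon$, an order and an integer appointment vector of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time*
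$$\exp\big(O(\log^{c}(2n\rho\bar p))\big)$$
*times a polynomial in the input length. One can take $c=5$ in case (i), $c=2k+3$ in case (ii), $c=O(1/\varepsilon)$ in case (iii), and $c=4$ in case (iv). The time is quasi-polynomial if $\rho$ is polynomially bounded.*

*Proof.* Take $q=\lceil18/\varepsilon\rceil$. Repeatedly select an unassigned job as a representative and assign to it all unassigned jobs close to it. Closeness can be tested at the breakpoints of the piecewise linear functions $\Lambda_j$. No two representatives are close, so their number is at most the bound $K$ of Proposition 8.1.

Replace every job by an independent copy of its representative. By Lemma 8.1, the new optimum is at most $\theta^3\mathrm{OPT}$. Lemmas 7.1 and 7.2 give a solution of the new instance with value at most $\theta^6\mathrm{OPT}$. (If the new optimum is zero, use Lemma 4.1.)

Applying Lemma 8.1 in the other direction gives a solution of the original instance with value at most $\theta^9\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Lemma 4.4 supplies integer dates. Substituting $K$ in Lemma 7.2 gives the running time. □

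**Remark 8.1.** In [5], the duration of the last job incurs no cost. Theorems 7.1 and 8.1 cover that convention too: try each job as the last one, and apply the algorithm to the others.

## 9. Objective function with a due date, and parallel processors

Now fix $A_{n+1}=D$, where $D$ is an integer due date. If the last job has type $t$, its earliness and tardiness are charged at positive *closing rates* $\bar u_t$ and $\bar o_t$. Taking $\bar u_t=u_t$ and $\bar o_t=o_t$ gives the due-date model of [3]. Let $\kappa\ge1$ be the largest closing rate divided by the smallest of all closing and underage rates.

In the parallel version, the jobs are assigned in advance to at most $m$ identical processors. Each processor used has its own order and appointment vector, the due date $D$, and a common nonnegative opening cost.

**Theorem 9.1 (Due Date and Parallel Processors).** *Suppose the durations are independent. For fixed $K$, $\kappa$ and $\varepsilon$, the due-date problem with $K$ job types has a $(1+\varepsilon)$-approximation running in time polynomial in the input length and $R$. The same holds for the parallel version, with $m$ part of the input.*

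*Proof.* First consider one processor, and let $\mathrm{OPT}$ denote its due-date optimum. Assume $n\ge2$, since one job leaves nothing to decide. Including the closing rates in $c_{\min}$, conditioning as in Lemma 4.1 and summing (1) give
$$\mathrm{OPT}\ge c_{\min}\max\Big\{d,\ \Big|D-\sum_j\mathrm Ep_j\Big|\Big\}.$$
If this bound is zero, scheduling the jobs consecutively costs nothing. Otherwise, repeatedly double it until it exceeds the cost of some fixed solution. We try each of these polynomially many values as $\Omega$. One satisfies $\Omega\le\mathrm{OPT}\le2\Omega$.

Try each type $t$ for the last job, and run the dynamic program on the other $n-1$ jobs. For a history $H$, let $H^+$ be $H$ with the additional pair $(X_t,0)$. Define
$$f(H,y)=(\bar u_t+\bar o_t)Z[H^+](y)-\bar o_ty.$$
By Lemma 4.3, the closing cost of a solution is $f(H_{n-1},D-\mathrm EC_n)$. To a finishing move in slot $b$, add the charge
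$$f\big(\theta^2\hat H(b,\lambda),y_b\big),\qquad y_b=D-\sum_j\mathrm Ep_j-\theta^2b\Delta.$$
By Lemma 5.1, the total charge still bounds the cost of the resulting solution. The rounding in Lemma 4.4 leaves $D$ unchanged.

Take an optimal solution with expected idle times $\mathbf e^*$, closing cost $f^*$, and $y^*=D-\mathrm EC_n$. Construct a certificate from its first $n-1$ jobs as in Lemma 7.1, finishing in slot $b$. Adding $(X_t,0)$ to both histories preserves (2). Theorem 5.1 and Lemma 5.1 therefore give
$$f\big(\theta^2\hat H(b,\lambda_b),\theta y^*\big)\le\theta f^*.$$
The function $f(H,\cdot)$ is Lipschitz with constant $\max\{\bar u_t,\bar o_t\}$. Furthermore,
$$\begin{aligned}
|y_b-\theta y^*|
&\le\frac{|y^*|}q+(\theta^2-1)\sum_{k<n}e_k^*+\theta^2n\Delta\\
&\le\frac{\mathrm{OPT}}{q\min\{\bar u_t,\bar o_t\}}+\frac{7\,\mathrm{OPT}}{q\,u_{\min}}.
\end{aligned}$$
The total charge is thus at most $(\theta^3+8\kappa/q)\mathrm{OPT}$. Taking $q=\lceil15\kappa/\varepsilon\rceil$ proves the first claim.

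For the parallel version, apply this algorithm to each of the at most $(n+1)^K$ count vectors that one processor could receive. A dynamic program over count vectors and the number of processors used, which is at most $n$, finds the cheapest partition with these values. Each part of an optimal partition is approximated within $1+\varepsilon$, and so is their sum. □

## 10. Future work and conclusion

For independent durations and polynomially bounded rate ratios, the joint problem posed in [3] can be approximated to any accuracy in polynomial time when the number of job types is fixed. Quasi-polynomial time suffices for the dilation ordered, log-concave and other classes of §8. Both results rest on Theorem 5.1, which bounds the effect of rounding the past without any estimate on the tails of the durations.

The running times are too large for direct use, and several questions remain open. We do not know whether dilation ordered durations admit a polynomial time scheme, whether the dependence on $R$ can be removed, or whether any approximation scheme exists for arbitrary independent durations. Our methods also do not decide Wang's conjecture [17], which concerns exact optimality.

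## References

[1] Ahmadi-Javid, A., Z. Jalali, K. J. Klassen. 2017. Outpatient appointment systems in healthcare: A review of optimization studies. *Eur. J. Oper. Res.* **258**(1) 3–34.

[2] Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45**(5) 753–782.

[3] Begen, M. A., M. Queyranne. 2011. Appointment scheduling with discrete random durations. *Math. Oper. Res.* **36**(2) 240–257.

[4] Datar, M., A. Gionis, P. Indyk, R. Motwani. 2002. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* **31**(6) 1794–1813.

[5] de Kemp, M. A., M. Mandjes, N. Olver. 2021. Performance of the smallest-variance-first rule in appointment sequencing. *Oper. Res.* **69**(6) 1909–1935.

[6] Denton, B., J. Viapiano, A. Vogl. 2007. Optimization of surgery sequencing and scheduling decisions under uncertainty. *Health Care Management Sci.* **10**(1) 13–24.

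[7] Feng, Q., J. G. Shanthikumar. 2018. Supply and demand functions in inventory models. *Oper. Res.* **66**(1) 77–91.

[8] Gupta, D. 2007. Surgical suites' operations management. *Production Oper. Management* **16**(6) 689–700.

[9] Jafarnia-Jahromi, M., R. Jain. 2017. Non-indexability of the stochastic appointment scheduling problem. arXiv:1708.06398.

[10] Kong, Q., C.-Y. Lee, C.-P. Teo, Z. Zheng. 2016. Appointment sequencing: Why the smallest-variance-first rule may not be optimal. *Eur. J. Oper. Res.* **255**(3) 809–821.

[11] Mak, H.-Y., Y. Rong, J. Zhang. 2015. Appointment scheduling with limited distributional information. *Management Sci.* **61**(2) 316–334.

[12] Mancilla, C., R. Storer. 2012. A sample average approximation approach to stochastic appointment sequencing and scheduling. *IIE Trans.* **44**(8) 655–670.

[13] Mittal, S., A. S. Schulz, S. Stiller. 2014. Robust appointment scheduling. *Proc. APPROX/RANDOM 2014*, LIPIcs **28** 356–370.

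[14] Müller, A., D. Stoyan. 2002. *Comparison Methods for Stochastic Models and Risks*. Wiley, Chichester.

[15] Murota, K. 2003. *Disc
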